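# Exact Error Exponents for Variable Selection by Penalized Empirical Likelihood in Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Leng (2010) showed that the selection error of penalized empirical likelihood (PEL) tends to zero. We determine how fast it can do so for the global optimizer, with standard Gaussian noise and at most $d$ signals of size at least a fixed $\delta$. For a $p$-dimensional mean with $d\ge2$ and $p\log n=o(\sqrt n)$, the smallest worst-case error over all nondecreasing coordinatewise penalties is $\exp[-\{1+o(1)\}\{n^2\delta^2/(2d)\}^{1/3}]$. Thresholding the sample mean, by contrast, has exponentially small error. We also find the exact exponent of optimally tuned SCAD. Irrelevant coordinates help: for fixed $d\ge2$ and $n^{2/3}\le p=o(n)$, the best exponent grows to $(p/2)\log(n/p)$. For fixed $d$, choosing the penalty from the data cannot improve these orders. In the Gaussian linear model with $p\log n=o(\sqrt n)$, the best exponent for avoiding both a wrong model and a gross estimation error has order $\sqrt n$, and we give its constant.

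*Some key words:* Empirical likelihood; High dimensional data analysis; Large deviation; Lower bound; Variable selection.

## 1 Introduction

Empirical likelihood (EL) gives likelihood-based inference from moment conditions alone (Owen, 2001). Tang and Leng (2010) combined it with the SCAD penalty of Fan and Li (2001). They proved the oracle property for a sparse mean and for a sparse linear model whose dimension grows somewhat more slowly than $\sqrt n$. Later work covered general estimating equations (Leng and Tang, 2012) and, with a second penalty on the multiplier, much larger dimensions (Chang, Tang and Wu, 2018). Shen and Xu (2026) improved the growth rate allowed for the unpenalized ratio.

The selection theorems for PEL say that the error probability vanishes, and leave open how small it can be made. Two lines of work suggest opposite answers. EL has large deviation optimality properties for testing moment restrictions (Kitamura, 2001; Kitamura, Santos and Shaikh, 2012). Yet at a false parameter value and with unbounded data, it is governed by extreme observations (Schennach, 2007; Ghosh and Chaudhuri, 2019). Our constructions build on this second fact. The closest quantitative results known to us are the subexponential upper bounds of Chang, Tang and Wu (2013) for marginal EL screening. We know of no earlier lower bound or exact exponent for the selection error of PEL.

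We obtain matching upper and lower bounds, including the leading constant in the exponent, for Gaussian versions of both models of Tang and Leng. The lower bounds hold for every nondecreasing coordinatewise penalty, so they describe a limitation of the EL criterion itself. In the mean model they also show that the zero components protect the nonzero ones against extreme observations.

Section 2 treats the mean and Section 3 the linear model. Section 4 considers penalties chosen from the data, and Section 5 discusses the scope of the results. The Appendix contains the proofs.

## 2 Selection Error for the Mean

For observations $X_1,\dots,X_n\in\mathbb R^p$, the log EL ratio is
$$
\ell(\mu)=\min\Big\{-\sum_{i=1}^n\log(nw_i): w_i>0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_iX_i=\mu\Big\},
$$
with $\min\emptyset=\infty$. Let $\mathcal G$ be the class of nondecreasing, lower semicontinuous functions $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. For $g\in\mathcal G$, the PEL estimator $\hat\mu$ is a global minimizer of
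$$
Q(\mu)=\ell(\mu)+\sum_{j=1}^p g(|\mu_j|). \tag{2.1}
$$
Our results hold however ties are broken.

Tang and Leng take $g=np_\tau$, where $p_\tau'(x)=\min\{\tau,(a\tau-x)_+/(a-1)\}$ and $a>2$ is fixed. The class also contains the lasso, bridge and minimax concave penalties. It contains the subset penalty $g(x)=tI(x>0)$ as well, which corresponds to an EL information criterion (Variyath, Chen and Abraham, 2010).

Fix $\delta>0$. Let $\mathcal M$ be the set of vectors in $\mathbb R^p$ with at most $d$ nonzero components, each at least $\delta$ in absolute value. We use the following conditions.

**C.1** The $X_i$ are iid $N(\mu_0,I_p)$ with $\mu_0\in\mathcal M$.

**C.2** $2\le d\le p$ and, as $n\to\infty$, $d\log n=o(\sqrt n)$, $p=o(n)$ and $dp\log(n/p)=o(n)$.

Both $d$ and $p$ may be fixed. For $2\le d\le p$, C.2 holds whenever $p\log n=o(\sqrt n)$, and hence under the growth condition A.3 of Tang and Leng.

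Define the worst-case selection error
$$
R_n(g)=\sup_{\mu_0\in\mathcal M}P\{\operatorname{supp}(\hat\mu)\ne\operatorname{supp}(\mu_0)\}.
$$
For $\gamma\ge1$, let $t_n(\gamma)$ be the unique positive solution of
$$
t=\frac{n^2\delta^2}{2\gamma^2d\,t^2}+\frac p2\log\frac nt. \tag{2.2}
$$

**Theorem 1.** *Under C.1 and C.2, as $n\to\infty$,*

1. *(All penalties)*
$$\inf_{g\in\mathcal G}R_n(g)=\exp[-\{1+o(1)\}\,t_n(1)].$$
*The penalty $g(x)=t_n(1)I(x>0)$ attains this exponent. Its upper bound also holds for $N(\mu_0,\Sigma)$ data, uniformly over positive definite $\Sigma\le I_p$.*

2. *(SCAD)*
$$\inf_{\tau>0}R_n(np_\tau)=\exp[-\{1+o(1)\}\,t_n(a+1)],$$
*and $\tau=\{2t_n(a+1)/n\}^{1/2}$ attains this exponent.*

We make three remarks.

1. If $p\log n=o\{(n^2/d)^{1/3}\}$, which covers the range of Tang and Leng, then
$$t_n(\gamma)\sim\Big(\frac{n^2\delta^2}{2\gamma^2d}\Big)^{1/3}.$$
Thresholding $\bar X$ at $\delta/2$ errs with probability at most $2p\exp(-n\delta^2/8)$. The ratio of the two exponents therefore tends to zero, even in dimension two. With $a=3.7$, SCAD achieves a fraction $4.7^{-2/3}\approx0.36$ of the best PEL exponent.

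2. If $p\log(n/p)$ has larger order than $(n^2/d)^{1/3}$, then $t_n(\gamma)\sim(p/2)\log(n/p)$ and SCAD is optimal within $\mathcal G$. Thus appending independent noise coordinates to the data can make the best PEL error much smaller. For fixed $d$, it can raise the exponent above any prescribed sequence that is $o(n)$.

3. Equation (2.2) has an informal explanation. With a charge $t$ per variable, a false positive has probability about $e^{-t}$. Now suppose that one observation lies at distance $M$ from $\mu_0$, on the far side of the origin. Giving it weight $w=\delta\sqrt d/M$ moves the weighted mean to zero at an EL cost of about $nw$. The empty model then beats the true one if $nw<dt$. Such an observation has probability about $e^{-M^2/2}$, which gives the first term. The second term is the price of making it, or an average of several such observations, small in the remaining directions.

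## 3 Selection Error for Linear Models

Let $Y_i=X_i^T\beta_0+\epsilon_i$. Define $\ell(\beta)$ as before, with the constraint $\sum_iw_iX_i(Y_i-X_i^T\beta)=0$, and let $\hat\beta$ minimize $Q(\beta)=\ell(\beta)+\sum_jg(|\beta_j|)$. We assume the following.

**C.3** The vectors $Z_i=(X_i^T,\epsilon_i)^T$ are iid $N(0,I_{p+1})$, $\beta_0\in\mathcal M$, $1\le d\le p$ and $p\log n=o(\sqrt n)$.

The oracle property concerns both selection and estimation. In this section we count a wrong model or a gross estimation error as a failure:
$$
R_n^*(g)=\sup_{\beta_0\in\mathcal M}P\{\operatorname{supp}(\hat\beta)\neq\operatorname{supp}(\beta_0)\ \text{ or }\ \|\hat\beta-\beta_0\|\ge\delta/2\}.
$$

**Theorem 2.** *Under C.3, as $n\to\infty$,*
$$
\inf_{g\in\mathcal G}R_n^*(g)=\exp[-\{1+o(1)\}\,t_n^*],\qquad t_n^*=\Big\{n\delta\Big(\delta+\sqrt{\delta^2+1/d}\Big)\Big\}^{1/2}.
$$
*The penalty $g(x)=t_n^*I(x>0)$ attains this exponent.*

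Least squares thresholded at $\delta/2$ fails in this sense with probability at most $e^{-cn}$. The exponent for PEL drops to order $\sqrt n$ because the products $X_i\epsilon_i$ have exponential tails.

## 4 Data-Dependent Tuning

Tang and Leng choose $\tau$ by a BIC. The next theorem covers every rule that chooses $g\in\mathcal G$ from the data, even a rule that knows $\mu_0$. Write $e_j$ for the $j$th coordinate vector.

**Theorem 3.** *Let the $X_i$ be iid $N(\delta e_1,I_p)$ with $2\le p=o(n)$. There is an event of probability at least*
$$
\exp\Big[-\{1+o(1)\}\Big\{\frac32(n\delta)^{2/3}+\frac p2\log\frac np\Big\}\Big]
$$
*on which, simultaneously for all $g\in\mathcal G$, no minimizer of (2.1) has the true support.*

For fixed $d$, this exponent has the same order as $t_n(1)$, so tuning can change at most the constant. On the event that we construct, $\|\bar X-\delta e_1\|\to0$, yet EL prefers a noise coordinate to the signal.

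## 5 Discussion

Gaussian data with fixed signals satisfy the distributional assumptions of Tang and Leng. The lower bounds therefore limit any quantitative strengthening of their oracle theorems for the estimator that they define.

The results concern global minimizers and a penalty common to all coordinates. They do not cover a local minimizer found near a preliminary estimate, or coordinate-specific adaptive weights. We have not determined the constant for the mean when $d=1$, or the best constant under data-dependent tuning. Theorem 2 does not give the exponent for support recovery alone.

## Appendix

Throughout, $t=t_n$ is a sequence and $\Lambda=\log(n/t)$, with
$$
dt=o(n),\qquad d\log n=o(t),\qquad p\Lambda=O(t). \tag{A.1}
$$
Then $\Lambda\to\infty$ and $p\log\Lambda=o(t)$. Put $\eta=(dt/n)^{1/2}$.

An event holds *overwhelmingly* if, for every fixed $C$, its complement eventually has probability at most $e^{-Ct}$. Intersecting with such events does not affect the exponents below. All $o(\cdot)$ terms are nonrandom and uniform in the penalty and the true parameter.

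We use three standard facts.

**F.1** The empirical and true probabilities of all half-spaces in $\mathbb R^p$ differ by at most $\rho$, except with probability at most $8\{en/(p+1)\}^{p+1}e^{-n\rho^2/32}$ (Devroye, Györfi and Lugosi, 1996, Chapters 12–13).

**F.2** For an $m\times q$ standard Gaussian matrix, the largest singular value exceeds $\sqrt m+\sqrt q+r$ with probability at most $e^{-r^2/2}$. If $m\ge q$, the same bound holds for the smallest falling below $\sqrt m-\sqrt q-r$ (Davidson and Szarek, 2001).

**F.3** For $Z\sim N(0,I_q)$, $P(\|Z\|\ge\sqrt q+r)\le e^{-r^2/2}$. Hence $P(\chi_q^2\ge2x)\le e^{-x+o(t)}$ if $q=o(t)$ and $x=O(t)$. Bounding the density on a ball gives
$$
P(\|Z\|\le r)\le(er^2/q)^{q/2},\qquad P(\|Z-c\|\le r)\ge(r^2/q)^{q/2}e^{-(\|c\|+r)^2/2},
$$
the second for $q\ge2$.

The EL ratio for a mean is convex, vanishes at the sample mean and has compact sublevel sets. At an interior point $v$ of the convex hull of the data, the optimal weights are $nw_i=\{1+\lambda_v^T(X_i-v)\}^{-1}$, and $\nabla\ell(v)=-n\lambda_v$. Also,
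$$\ell(v)=\sum_i\varphi(nw_i-1),\qquad \varphi(x)=x-\log(1+x).$$

**Lemma 1.** *Let the $X_i$ be iid with identity covariance and $E\{b^T(X_i-EX_i)\}^4\le C\|b\|^4$ for all $b$. Overwhelmingly, whenever $\ell(v)=O(dt)$ and $n\|h\|^2=O(dt)$,*
$$
\ell(v+h)\le\ell(v)-n\lambda_v^Th+\{1+o(1)\}n\|h\|^2/2, \tag{A.2}
$$
$$
0\le\ell(v+\lambda_v)\le\ell(v)-\{1-o(1)\}n\|\lambda_v\|^2/2. \tag{A.3}
$$
*In particular, $\ell(\bar X+h)\le\{1+o(1)\}n\|h\|^2/2$.*

*Proof.* Apply F.1 with $\rho=4\eta^{1/3}$. Its conclusion holds overwhelmingly, because $p=o(t)$ and $t/n\le\eta^2$.

Let $f(x)=c+b^T(x-EX_1)$ with $c^2+\|b\|^2=1$, and let $I$ contain at least $(1-\rho)n$ indices. The set $\{f^2>y\}$ is a union of two half-spaces, so
$$
\frac1n\sum_{i\in I}f(X_i)^2\ge\int_0^{\rho^{-1/2}}[P\{f(X_1)^2>y\}-3\rho]\,dy\ge1-O(\rho^{1/2}).
$$
In particular, the convex hull has nonempty interior.

Take $v,v'$ in the convex set $\mathcal D=\{\ell\le\eta n\}$, with scaled weights $u_i=nw_i$ and $u_i'=nw_i'$. Since $\varphi(x)\ge x^2/2$ for $x\le0$, both $u_i$ and $u_i'$ are at least $1-\eta^{1/3}$ for all but $\rho n$ indices.

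We have $1/u_i'-1/u_i=f(X_i)$ for an affine $f$ with gradient $\lambda_{v'}-\lambda_v$. Therefore
$$
n(\lambda_{v'}-\lambda_v)^T(v-v')=\sum_i(u_i-u_i')f(X_i)=\sum_iu_iu_i'f(X_i)^2\ge\{1-o(1)\}n\|\lambda_{v'}-\lambda_v\|^2 .
$$
Thus $v\mapsto\lambda_v$ is $\{1+o(1)\}$-Lipschitz on $\mathcal D$, and (A.2) holds along every segment in $\mathcal D$.

Along the segment from $v$ to $v+\lambda_v$, the bound in (A.2) never exceeds $\ell(v)$. By continuity this segment stays in $\mathcal D$, which proves (A.3). It follows that $n\|\lambda_v\|^2=O(dt)$. The bound in (A.2) is then $O(dt)=o(\eta n)$ along the segment from $v$ to $v+h$, so that segment also stays in $\mathcal D$. ∎

In Lemmas 2–4 the $X_i$ are iid $N(\mu_0,I_p)$. Let $\mathcal C$ be the convex hull of the residuals $X_i-\bar X$. It contains the origin and is independent of $\bar X$.

**Lemma 2.** *Overwhelmingly, every $v$ with $\ell(v)\le nu$ can be written as*
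$$v=\bar X+\{1+o(1)\}uy+r,\qquad y\in\mathcal C,\quad\|r\|\le C(\Lambda u)^{1/2}.$$

*Proof.* With $x_i=nw_i-1$, we have $v-\bar X=n^{-1}\sum_ix_i(X_i-\bar X)$.

For $x>\Lambda$, $x\le\{1+o(1)\}\varphi(x)$. The terms with $x_i>\Lambda$ therefore sum to a point of $\{1+o(1)\}u\,\mathcal C$.

For $-1<x\le\Lambda$, $x^2\le2(1+\Lambda)\varphi(x)$. By F.2, the matrix of residuals overwhelmingly has norm at most $3\sqrt n$. The remaining terms thus sum to a vector of norm at most $3\{2(1+\Lambda)u\}^{1/2}$. ∎

**Lemma 3.** *Let $\nu$ be a unit vector, and let $\Pi$ project onto a $q$-dimensional subspace orthogonal to $\nu$. If $\Lambda\le R=o(M)$, then*
$$
P(\exists\,y\in\mathcal C:\nu^Ty\ge M,\ \|\Pi y\|\le R)\le\exp\Big[-\{1-o(1)\}\frac{M^2}2-q\log\frac MR+o(t)\Big]+e^{-2t}.
$$

*Proof.* By F.3, all residuals have squared norm at most $5t$, except with probability at most $e^{-2t}$.

We use Maurey's empirical method (Pisier, 1981). Given $y\in\mathcal C$, draw $N=\lceil5t/\Lambda^2\rceil$ residuals independently, with probabilities equal to their coefficients in $y$. Their average has mean squared distance at most $5t/N\le\Lambda^2$ from $y$. So some average of $N$ residuals lies within $\Lambda$ of $y$. There are at most $\binom{n+N}{N}=e^{o(t)}$ such averages.

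Each fixed average $y'$ has law $N(0,I_p/x)$ for some $x\ge1$. By F.3 and the independence of $\nu^Ty'$ and $\Pi y'$,
$$
P(\nu^Ty'\ge M-\Lambda,\ \|\Pi y'\|\le2R)\le e^{-x(M-\Lambda)^2/2}(4exR^2/q)^{q/2},
$$
where the last factor is one if $q=0$. Apply $(eb/q)^{q/2}\le e^{b/2}$ with $b=xM^2/\Lambda$. The right side is then at most
$$
\exp[-x\{(M-\Lambda)^2-M^2/\Lambda\}/2]\,(4\Lambda R^2/M^2)^{q/2}.
$$
Since $x\ge1$ and $q\log(4\Lambda)=o(t)$, a union bound completes the proof. ∎

**Lemma 4.** *Let $p\ge2$, $z\ge0$ and $s=nz^2/2=O(t)$.*

*(a) If $\mu_0=0$, then with probability at least $e^{-s-o(t)}$,*
$$
n\|\bar X-\mu_0-ze_2\|^2=o(t),\qquad\inf_{\mu:\,\mu_2=0}\ell(\mu)\ge s-o(t). \tag{A.4}
$$

*(b) Let $\mathcal A=\{1,\dots,d\}$ and $\mu_0=\delta\sum_{j\in\mathcal A}e_j$, and suppose that $z=0$ or $d=1$. Let $w\asymp dt/n$ and $M=\delta\sqrt d/w$, with $M^2=O(t)$. With probability at least $\exp\{-s-M^2/2-p\Lambda/2-o(t)\}$, (A.4) holds together with*
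$$
\max_i\|(X_i-\bar X)_{\mathcal A}\|\le\{1+o(1)\}M,\qquad\ell(ze_2)\le nw+o(dt),\qquad\ell(\pm\mu_0)=O(dt). \tag{A.5}
$$

*Proof.* We prove (b) first. Put $K=\lceil p/M^2\rceil$, $R=(w\Lambda)^{-1/2}$ and $d'=\max(d,2)$. Then $R+\sqrt d+\Lambda=o(M)$ and $M^2/R^2\asymp n\Lambda/t$. Also $K\le p$ and $p\le KM^2\le M^2+p$.

Split the sample into the first $K$ observations and the rest, with means $\bar X^{(1)}$ and $\bar X^{(2)}$. Consider three independent events:

(i) $\|\bar X^{(1)}-(1-1/w)\mu_0\|\le R$;

(ii) $\|\bar X^{(2)}-\mu_0-ze_2\|^2\le p/n$;

(iii) in the first $d'$ coordinates, every observation is within $2(\sqrt{d'}+\Lambda)$ of its group mean.

By F.3, event (i) has probability at least
$$(R^2/M^2)^{p/2}e^{-K(M+R)^2/2}\ge\exp\{-M^2/2-p\Lambda/2-o(t)\},$$
and event (ii) has probability at least $e^{-s-o(t)}$. Event (iii) occurs if every observation is within $\sqrt{d'}+\Lambda$ of $\mu_0$ in those coordinates. Its probability is therefore at least $(1-e^{-\Lambda^2/2})^n=e^{-o(t)}$.

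On the intersection, $n\|\bar X-\bar X^{(2)}\|^2=O(K^2M^2/n)=o(t)$. This gives the first assertions of (A.4) and (A.5).

The second assertion of (A.4) is trivial if $z=0$. If $d=1$, then $z\max_i|X_{i2}|=O\{z(R+\Lambda)\}=o(1)$. Moreover, $\sum_iX_{i2}^2\le\{1+o(1)\}n$ overwhelmingly. Any weights with $\sum_iw_iX_{i2}=0$ satisfy $\sum_i\log\{nw_i(1+zX_{i2})\}\le0$, because $\log x\le x-1$. Hence, whenever $\mu_2=0$,
$$\ell(\mu)\ge\sum_i\log(1+zX_{i2})\ge s-o(t).$$

Mixing the optimal weights at $v$ with uniform weights on the first group gives
$$
\ell\{(1-\omega)v+\omega\bar X^{(1)}\}\le\ell(v)-n\log(1-\omega),\qquad0<\omega<1 .
$$
For $\omega=w$, the argument on the left equals $ze_2$ for some $v$ within $O(wR+wz)$ of $\mu_0+ze_2$. Since $nw^2R^2=nw/\Lambda=o(dt)$, Lemma 1 gives $\ell(v)=o(dt)$. Thus $\ell(ze_2)\le nw+o(dt)$.

For $\omega=2w$, the argument equals $-\mu_0$ for some $v$ within $O(wR)$ of $\mu_0$. This gives $\ell(-\mu_0)=O(dt)$. Lemma 1 bounds $\ell(\mu_0)$ directly.

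For (a), take $K=0$ and $d'=2$, and use only (ii) and (iii). ∎

### Proof of Theorem 1

Let $\gamma=1$ for part 1 and $\gamma=a+1$ for part 2. Write $t=t_n(\gamma)$ and $G=n^2\delta^2/(2\gamma^2dt^2)$, so that $t=G+p\Lambda/2$.

If $t$ exceeded both $(n^2\delta^2/d)^{1/3}$ and $p\log(n/p)$, each term on the right of (2.2) would be less than $t/2$. So C.2 gives $dt=o(n)$. Then $t\ge G$, which implies $\sqrt n=O(t)$, and (A.1) follows.

**Upper bounds.** Put $b=0$ for the subset penalty, and $b=a\tau$ for SCAD with $n\tau^2/2=t$. In both cases $g(x)=\gamma t$ for $x>b$, and $g(x)\ge nx^2/a^2$ for $x\le b$.

Let $s=n\|\bar X-\mu_0\|^2/2$ and fix an integer $L\ge2$. By F.3, the event $s>(1-1/L)t$ has probability at most $e^{-(1-1/L)t+o(t)}$. Cover its complement by the slices
$$(\sigma-2/L)t\le s\le(\sigma-1/L)t,\qquad\sigma\in\{2/L,3/L,\dots,1\}.$$
On a slice, Lemma 1 gives $\ell(\mu_0)\le\{\sigma-1/(2L)\}t$.

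Let $\mathcal A=\operatorname{supp}(\mu_0)$, $J=\{j:|\hat\mu_j|\le b\}$ and $k=|J\cap\mathcal A|$. From $Q(\hat\mu)\le Q(\mu_0)$ we obtain $|J|\ge p-d$ and
$$
\ell(\hat\mu)+\sum_{j\in J\cup\mathcal A^c}g(|\hat\mu_j|)\le\ell(\mu_0)+k\gamma t. \tag{A.6}
$$

Suppose that $k=0$. For the subset penalty, (A.6) excludes false positives. For SCAD, a false positive $j$ must have $0<|\hat\mu_j|<\tau$, because $g(\tau)=2t$. Stationarity then gives $|(\lambda_{\hat\mu})_j|=\tau$. By (A.3), $\ell(\hat\mu)\ge\{1-o(1)\}t$, contradicting (A.6). So the support is correct when $k=0$.

Suppose that $k\ge1$, and put $u=(\sigma+k\gamma)t/n$. By (A.6), $\ell(\hat\mu)\le nu$ and $\|\hat\mu_J\|^2=O(u)$.

Let $F$ be the coordinate subspace of $J$. The projection of $-\mu_0$ onto $F$ has length at least $\delta\sqrt k$; call its direction $\nu$. Let $\Pi$ project onto $F\cap\nu^\perp$, which has dimension $q\ge p-d-1$. Then
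$$\nu^T(\hat\mu-\bar X)\ge\delta\sqrt k-O(\sqrt u),\qquad\|\Pi(\hat\mu-\bar X)\|=O(\sqrt u).$$
Since $\Lambda u=o(k)$, Lemma 2 shows that the event of Lemma 3 occurs with
$$M=\{1-o(1)\}\delta\sqrt k/u,\qquad R=\Lambda/\sqrt u .$$

Here $M/R\asymp(n/t)^{1/2}/\Lambda$, so $q\log(M/R)=p\Lambda/2+o(t)$. Also,
$$
\frac{k\delta^2}{2u^2}=\frac{kd}{(k+\sigma/\gamma)^2}\,G\ge(1-\sigma)G .
$$
For $k\ge2$, this follows from $(1+\sigma/k)^{-2}\ge1-2\sigma/k$. For $k=1$, it follows from $d\ge2\ge(1-\sigma)(1+\sigma)^2$.

For fixed $J$ and $\sigma$, the event of Lemma 3 is independent of $s$. Its intersection with the slice has probability at most
$$
\exp\{-(\sigma-2/L)t-(1-\sigma)G-p\Lambda/2+o(t)\}+e^{-2t}\le e^{-(1-2/L)t+o(t)},
$$
where we used $t\ge G$. There are at most $2^pL=e^{o(t)}$ pairs $(J,\sigma)$. Since $L$ is arbitrary, $R_n(g)\le e^{-t+o(t)}$.

For the subset penalty and $\Sigma\le I_p$, apply the same argument to $\Sigma^{-1/2}X_i$, using the affine invariance of EL. The vector $\Sigma^{-1/2}\hat\mu$ is orthogonal to $F=\Sigma^{1/2}\operatorname{span}\{e_j:j\in J\}$. The projection of $\Sigma^{-1/2}\mu_0$ onto $F$ has squared length $\mu_{0J}^T\Sigma_{JJ}^{-1}\mu_{0J}\ge k\delta^2$. Nothing else changes.

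**Lower bounds.** Fix $0<\kappa\le1/2$, and put $s=(1+2\kappa)t$ and $z=(2s/n)^{1/2}$.

First let $\mu_0=0$, and consider the event of Lemma 4(a). On it, $\ell(0)\ge s-o(t)$. By Lemma 1, $\ell(0)$ is finite and $\ell(xe_2)\le n(z-x)^2/2+o(t)$ for $0\le x\le z$. We claim that either $\hat\mu\ne0$ on this event, or
$$
g(x)\ge t\min(x/z,1)\ \text{ for all }x,\qquad g(x)\ge(1+\kappa)\gamma t\ \text{ for }x\ge az. \tag{A.7}
$$

For part 1, convexity gives $\ell(xe_2)\le\ell(0)-(x/z)\{s-o(t)\}$ on $[0,z]$. If $g(x)\le(1+\kappa)tx/z$ for some $x\in(0,z]$, then $Q(xe_2)<Q(0)$. Otherwise (A.7) follows from the monotonicity of $g$.

For part 2, define $\tau_0<z$ by $n\tau_0^2/2=(1+\kappa)t$. If $\tau\le\tau_0$, then
$$Q\{(z-\tau)e_2\}\le n\tau^2/2+n\tau(z-\tau)+o(t)=s-n(z-\tau)^2/2+o(t)<Q(0).$$
If $\tau>\tau_0$, then $g\ge np_{\tau_0}$, which satisfies (A.7). This proves the claim. In its first alternative, $R_n(g)\ge e^{-(1+2\kappa)t-o(t)}$.

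Now assume (A.7). Apply Lemma 4(b) with zero shift and $w=\gamma dt/n$, so that $M^2/2=G$. Its event has probability at least $e^{-t-o(t)}$, and on it
$$
Q(\hat\mu)\le\ell(0)\le\gamma dt+o(dt). \tag{A.8}
$$
Suppose that $\hat\mu_j\ne0$ for every $j\in\mathcal A$. Put $\lambda=\lambda_{\hat\mu}$, $S=\{j\in\mathcal A:|\hat\mu_j|<az\}$ and $k=|S|$.

Let $j\in S$ and $x=|\hat\mu_j|$. Setting $\hat\mu_j$ to zero cannot decrease $Q$, so (A.2) gives $g(x)\le n|\lambda_j|x+nx^2$. If $x\le z/8$, then $g(x)\ge tx/z\ge nzx/4$, and hence $|\lambda_j|\ge z/8$. If $x>z/8$, then $g(x)\ge t/8$. In both cases,
$$
g(|\hat\mu_j|)+n\lambda_j^2/3\ge t/96 .
$$

Let $v=\hat\mu+\lambda$. By (A.3), $\ell(\hat\mu)\ge\ell(v)+n\|\lambda\|^2/3$, and so $\|\lambda\|=o(1)$. Lemma 2 and (A.5) give
$$
\delta\sqrt k-o(\sqrt d)\le\|(v-\bar X)_{\mathcal A}\|\le\{1+o(1)\}M\ell(v)/n+o(\sqrt d).
$$
Thus $\ell(v)\ge\gamma t\sqrt{kd}-o(dt)\ge k\gamma t-o(dt)$. Adding the contributions,
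$$
Q(\hat\mu)\ge k\gamma t+kt/96+(d-k)(1+\kappa)\gamma t-o(dt),
$$
which contradicts (A.8). So a signal is omitted on this event.

In all cases $R_n(g)\ge e^{-(1+2\kappa)t-o(t)}$. Letting $\kappa\downarrow0$ completes the proof. ∎

For the linear model, take $t=t_n^*$, which satisfies (A.1) under C.3. Define $c(D)=D(D+\sqrt{1+D^2})$. Direct calculation gives
$$
nc(\delta\sqrt d)=dt^2,\qquad nc(\delta\sqrt k)\ge kt^2\ \ (1\le k\le d),\qquad4nc(\delta/2)\ge t^2. \tag{A.9}
$$

**Lemma 5.** *Under C.3, overwhelmingly, the conditions $\ell(\beta)\le nu=O(dt)$ and $\|\beta-\beta_0\|\ge D\ge\delta/2$ imply*
$$\max_i\|Z_i\|^2/2\ge\{1-o(1)\}c(D)/u .$$

*Proof.* Let $w_i$ be the optimal weights and $w_i'=\min(w_i,\eta^{-1/8}/n)$. As in Lemma 2, $\sum_i(w_i-w_i')\le\{1+o(1)\}u$. All but $3\eta^{1/3}n$ indices satisfy $|nw_i-1|\le\eta^{1/3}$.

By F.2 and a union bound over subsets, overwhelmingly
$$
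\Big\|n^{-1}\sum_iZ_iZ_i^T-I_{p+1}\Big\|=o(1),\qquad\max_{|I|\le3\eta^{1/3}n}\Big\|n^{-1}\sum_{i\in I}Z_iZ_i^T\Big\|\le\eta^{1/4}
$$
in operator norm. Hence $\sum_iw_i'Z_iZ_i^T=I_{p+1}+o(1)$, uniformly in the weights.

Let $\nu$ be the direction of $\beta-\beta_0$, and put $f_i=(\nu^TX_i)\epsilon_i-D(\nu^TX_i)^2$. The weighted normal equations give $\sum_iw_if_i\ge0$, whereas $\sum_iw_i'f_i=-\{1+o(1)\}D$.

The largest eigenvalue of the quadratic form $xy-Dx^2$ is $D/\{2c(D)\}$. Therefore
$$
\{1-o(1)\}D\le\sum_i(w_i-w_i')f_i\le\{1+o(1)\}\frac{uD}{2c(D)}\max_i\|Z_i\|^2 .\qquad∎
$$

### Proof of Theorem 2

**Upper bound.** Let $g(x)=tI(x>0)$ and $H=\max_i\|Z_i\|^2/2$. Write $\ell(\beta_0)=\sigma t$, where $\sigma>0$ almost surely. Suppose that a failure occurs and $\sigma<1$.

If $\hat\beta$ omits $k\ge1$ signals, then $\ell(\hat\beta)\le(\sigma+k)t$. Lemma 5 and (A.9) give $H\ge\{1-o(1)\}kt/(k+\sigma)$.

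If it omits none, its support is correct and $\ell(\hat\beta)\le\sigma t$. The failure must then be $\|\hat\beta-\beta_0\|\ge\delta/2$, so $H\ge\{1-o(1)\}t/(4\sigma)$.

Both $k/(k+\sigma)$ and $1/(4\sigma)$ are at least $1-\sigma$. So, for any value of $\sigma$, a failure implies $\ell(\beta_0)+H\ge t-o(t)$. By Lemma 1 applied to the vectors $X_i\epsilon_i$, it also implies
$$\Big\|\sum_jX_j\epsilon_j\Big\|^2\Big/(2n)+H\ge t-o(t).$$

The event $H>t$ has probability at most $e^{-t+o(t)}$. If $H\le t$, deleting one term changes the sum by at most $t=o(\sqrt{nt})$. Then for some $i$,
$$n^{-1}\Big\|\sum_{j\ne i}X_j\epsilon_j\Big\|^2+\|Z_i\|^2\ge2t-o(t).$$
The first term is $n^{-1}\sum_{j\ne i}\epsilon_j^2$ times a $\chi_p^2$ variable independent of $Z_i$. That factor is overwhelmingly at most $1+o(1)$. Hence
$$R_n^*(g)\le nP\{\chi^2_{2p+1}\ge2t-o(t)\}+e^{-t+o(t)}\le e^{-t+o(t)}.$$

**Lower bound.** Fix $\kappa>0$, and put $s=(1+2\kappa)t$ and $z=(2s/n)^{1/2}\asymp n^{-1/4}$.

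Suppose first that $g(\delta/2)\le(1+\kappa)t$. Under the parameter $ze_1$, the following hold with probability tending to one:
$$
\ell(ze_1)=o(t),\qquad\ell(0)\ge\sum_i\log(1+zX_{i1}Y_i)=s+o(t),\qquad\log\frac{dP_{ze_1}}{dP_0}=s+o(t).
$$
The first follows from Lemma 1. The second follows as in Lemma 4, since $\max_i|X_{i1}Y_i|=O_p(\log n)$. The log likelihood ratio in the third is $z\sum_iX_{i1}Y_i-z^2\sum_iX_{i1}^2/2$.

This event therefore has probability at least $e^{-s-o(t)}$ under $\beta_0=0$. On it $Q(ze_1)<Q(0)$, so the selected model is wrong.

Suppose next that $g(\delta/2)>(1+\kappa)t$. Take $\beta_0=\delta(e_1+\dots+e_d)$. Every $\beta$ within $\delta/2$ of $\beta_0$ has $Q(\beta)\ge(1+\kappa)dt$. It suffices to find an event of probability at least $e^{-t-o(t)}$ on which $\ell(0)\le dt+o(dt)$.

Put $D=\delta\sqrt d$ and $w=dt/n$. The smallest eigenvalue of the form $Dx^2+xy$ is $-D/\{2c(D)\}$. We can thus choose $(x,y)$ with
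$$x(Dx+y)=-D(1-w)/w,\qquad(x^2+y^2)/2=(1-w)c(D)/w\le t .$$
By F.3, $Z_1$ lies within $1/n$ of $(x\beta_0^T/D,y)^T$ with probability at least $e^{-t-O(p\log n)}=e^{-t-o(t)}$. In that case $v=-wX_1Y_1/(1-w)$ satisfies $n\|v-\beta_0\|^2=o(1)$.

The vectors $X_iY_i$, $i\ge2$, are independent of $Z_1$. They have mean $\beta_0$ and covariance $(1+D^2)I_p+\beta_0\beta_0^T\ge I_p$. Their centered linear forms are Gaussian polynomials $f$ of degree two, which satisfy $Ef^4\le81(Ef^2)^2$ (Janson, 1997, Chapter 5).

After standardization, Lemma 1 shows that their EL ratio at $v$ is $o(t)$, with conditional probability tending to one. Multiply their weights by $1-w$, and give the first observation weight $w$. The resulting weights are feasible at $\beta=0$. Since $nw\ge1$,
$$\ell(0)\le-n\log(1-w)+o(t)=dt+o(dt).$$
Letting $\kappa\downarrow0$ completes the proof. ∎

### Proof of Theorem 3

Take $d=1$ and $t=\frac32(n\delta)^{2/3}+\frac p2\log(n/p)$. Then (A.1) holds and $\Lambda\le\log(n/p)$. Fix $\kappa>0$, and apply Lemma 4(b) with
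$$nw=(n\delta)^{2/3}+\kappa t,\qquad s=nz^2/2=nw+\kappa t .$$
Here $M^2\le(n\delta)^{2/3}$, so the event of that lemma has probability at least $e^{-(1+2\kappa)t-o(t)}$. On it, for large $n$,
$$\ell(xe_1)\ge\ell(ze_2)+\kappa t/2\qquad\text{for all }x\in\mathbb R .$$

If $|x|\ge z$, it follows that $Q(ze_2)<Q(xe_1)$ for every $g\in\mathcal G$.

If $0<|x|<z$, use the last display at zero, convexity, and $\ell(\pm\delta e_1)=O(t)$. They give $\ell(0)<\infty$ and
$$
\ell(|x|e_2)\le\ell(0)-\frac{\kappa t|x|}{2z},\qquad\ell(xe_1)\ge\ell(0)-Ct|x| .
$$
Since $z\to0$, we obtain $Q(|x|e_2)<Q(xe_1)$ for every $g\in\mathcal G$.

So no vector with support $\{1\}$ minimizes $Q$. Letting $\kappa$ tend to zero slowly with $n$ proves the theorem. ∎

## References

Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *The Annals of Statistics* 46 3185–3216.

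Chang, J., Tang, C. Y. and Wu, Y. (2013). Marginal empirical likelihood and sure independence feature screening. *The Annals of Statistics* 41 2123–2148.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366. North-Holland.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96 1348–1360.

Ghosh, S. and Chaudhuri, S. (2019). Empirical likelihood under mis-specification: degeneracies and random critical points. arXiv preprint.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 69 1661–1672.

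Kitamura, Y., Santos, A. and Shaikh, A. M. (2012). On the asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 80 413–423.

Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* 99 703–716.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *The Annals of Statistics* 35 634–672.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Tang, C. Y. and Leng, C. (2010). Penalized high-dimensional empirical likelihood. *Biometrika* 97 905–920. Condition labels refer to RMI Working Paper 10/06.

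Variyath, A. M., Chen, J. and Abraham, B. (2010). Empirical likelihood based variable selection. *Journal of Statistical Planning and Inference* 140 971–981.
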